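\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Rset{{\mathbb{R}}}
\def\Cset{{\mathbb{C}}}
\def\Hset{{\mathbb{H}}}
\def\Dset{{\mathbb{D}}}
\def\eu{{\mathrm{e}}}
\def\iu{{\mathrm{i}}}
\def\du{{\mathrm{d}}}
\def\eps{\varepsilon}
\def\one{{\mathbf{1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Sharp accuracy limits for stable convolution quadratures of Prabhakar systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\noindent\textbf{Abstract.}
For Prabhakar derivatives with a completely monotonic kernel, Garrappa and Kaslik found a stability region larger than Matignon's sector, and simulated solutions with the trapezoidal convolution quadrature. We determine how much of this region must be given up to gain accuracy. We consider $m$-stage convolution quadratures whose weights depend arbitrarily on the step size $h$, subject to size bounds modelled on the kernel. If stability is required on the region obtained by replacing the parameter $\omega$ with $(1-\eps)\omega$, then the least error for data with $r>2m$ derivatives, in an exponentially weighted maximum norm on the half-line, is
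\[
h^r+h^{2m}\bigl(1+\eps h^{-2m}\bigr)^{-\frac{r+\beta-2m}{2m+\alpha}}
\]
up to constant factors, uniformly in $0\le\eps\le1$. Thus order $2m$ is optimal on the whole region. For every fixed $\eps>0$, including Matignon's sector, the optimal order is $\min\{r,\,2m(r+\alpha+\beta)/(2m+\alpha)\}$. On bounded intervals the second rate remains sharp, and the first is sharp up to a logarithmic factor. The optimal quadratures are explicitly constructed.\\

\noindent\textbf{Keywords:} Prabhakar derivative; stability region; convolution quadrature; order barrier; lower bound.

\section{Introduction}

The Prabhakar integral \cite{Prabhakar} is the convolution operator whose kernel has the Laplace transform $s^{\alpha\gamma-\beta}(s^\alpha-\omega)^{-\gamma}$. Together with the associated derivative it describes relaxation laws of Havriliak--Negami type; see \cite{Guide} for a survey.

For completely monotonic kernels, Garrappa and Kaslik \cite{GK} determined the stability region of linear systems with this derivative. The region contains Matignon's sector $|\arg\lambda|>\beta\pi/2$ \cite{Matignon}. Unlike the sector, it is not invariant under dilations, and it grows with $|\omega|$. For their simulations these authors chose, on grounds of stability, the convolution quadrature \cite{Lubich88} generated by the trapezoidal rule, which has order two (see also \cite{Garrappa}). This raises the question of how accurate a quadrature can be if it is to be stable on their region, or on most of it.

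For methods with fixed coefficients, questions of this kind have classical answers. Dahlquist \cite{Dahlquist} proved that A-stable linear multistep methods have order at most two. Wanner, Hairer and N{\o}rsett \cite{WHN} proved the bound $2m$ for $m$ implicit stages, conjectured by Daniel and Moore. Lubich \cite{Lubich86a} extended Dahlquist's barrier to convolution quadratures for the Abel kernel. If stability is required only on a smaller sector, multistep methods of any order exist \cite{GS}, and Jeltsch and Nevanlinna \cite{JN} showed that their error constants must become large as A-stability is approached. More recent work on convolution quadrature treats Gauss methods \cite{BF}, truncated trapezoidal rules \cite{Ferrari} and symbols that are not pure powers \cite{RS}.

These results do not settle the Prabhakar case. The kernel has its own time scale, so there is no reason to derive the weights from a method that is independent of $h$. Moreover, all the regions in question have the same asymptotic opening, so no fixed angle separates them.

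Our main result is a pair of matching bounds (Theorems \ref{thm.lower} and \ref{thm.upper}) for quadratures with any number of stages, whose weights are restricted only by the size conditions \eqref{eq.regular}. Within this class, the order two of the method in \cite{GK} cannot be improved by a one-stage quadrature that is stable on the whole region. However, once the region is contracted by any fixed factor, one-stage quadratures attain arbitrarily high order on sufficiently smooth data. The best order for a given smoothness is in general a fraction that depends on $\alpha$. To our knowledge, neither this order nor the sharp dependence of the error on the contraction was known.

Section \ref{S:Prelim} collects the properties of the stability regions that we need, and Section \ref{S:Quad} defines the quadratures. The lower bound is proved in Section \ref{S:Lower} and attained in Section \ref{S:Upper}. Section \ref{S:Solution} treats differential equations whose solutions are singular at the origin, and gives an example.

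\section{Preliminaries on the Prabhakar integral and its stability regions}\label{S:Prelim}

As in \cite{GK}, we assume throughout that
\begin{equation}\label{eq.CM}
\omega<0,\qquad 0<\alpha\le1,\qquad 0<\alpha\gamma\le\beta\le1 .
\end{equation}
The kernel $\mathcal K(t)=t^{\beta-1}E^\gamma_{\alpha,\beta}(\omega t^\alpha)$, where $E^\gamma_{\alpha,\beta}$ is the Prabhakar function, is then completely monotonic \cite{MG}. In particular, it is positive and nonincreasing. The Prabhakar differential equation with right-hand side $f$ and initial value $y_0$ will be used in its integral form
\begin{equation}\label{eq.FDE}
y=y_0+Jf(\cdot,y),\qquad Jg(t)=\int_0^t\mathcal K(t-u)g(u)\,\du u .
\end{equation}

We fix integers $m\ge1$ and $r>2m$ and nodes $0\le\theta_1<\dots<\theta_m\le1$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these data, on the parameters in \eqref{eq.CM}, and on the numbers $L$ and $T$ introduced below. They do not depend on $h$ or $\eps$. We write $\Dset$ for the open unit disc, $\Hset$ for the open right half-plane, and $\Sigma=\{s\ne0:|\arg s|\le2\pi/3\}$.

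Put $a=\beta-\alpha\gamma$ and $\kappa=|\omega|$. For $0\le\eps\le1$ let $\kappa_\eps=(1-\eps)\kappa$ and
\[
F_\eps(s)=s^{a}(s^\alpha+\kappa_\eps)^\gamma,\qquad K_\eps=1/F_\eps,\qquad S_\eps=\Cset\setminus F_\eps(\overline{\Hset}),
\]
with principal powers. We abbreviate $F=F_0$ and $K=K_0$, so that $K$ is the Laplace transform of $\mathcal K$.

The set $S_0$ is the stability region of \cite{GK}, and $S_1$ is Matignon's sector. For $\eps<1$, rescaling $s$ gives $S_\eps=(1-\eps)^{\beta/\alpha}S_0$. By \cite[Proposition 2 and Theorem 1]{GK}, and trivially for $\eps=1$,
\begin{equation}\label{eq.GK}
S_\eps\text{ is open},\qquad \{\Re\lambda<0\}\subset S_\eps,\qquad \partial S_\eps=F_\eps(\iu\Rset).
\end{equation}

\begin{lemma}\label{lem.F}
On $\Sigma$ we have $|K(s)|+|sK'(s)|\lesssim|s|^{-\beta}$, and $|K(s)|\asymp|s|^{-\beta}$ if $|s|\ge1$. Each $F_\eps$ is injective on $\Hset$, and $|sF_\eps'(s)/F_\eps(s)|\asymp1$ for $s\in\Hset$, $|s|\ge1$.
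\end{lemma}

\begin{proof}
On $\Sigma$ we have $|s^\alpha+\kappa_\eps|\ge\frac12(|s|^\alpha+\kappa_\eps)$ and
\begin{equation}\label{eq.logder}
\frac{sF_\eps'(s)}{F_\eps(s)}=a+\frac{\alpha\gamma s^\alpha}{s^\alpha+\kappa_\eps}.
\end{equation}
Hence \eqref{eq.logder} is bounded, and the estimates for $K$ follow. On $\Hset$ the real part of \eqref{eq.logder} is at least $\alpha\gamma|s|^{2\alpha}/(|s|^\alpha+\kappa)^2$, which gives the last estimate. It also shows that $\log F_\eps(\eu^x)$ has a derivative with positive real part on the convex strip $|\Im x|<\pi/2$, and so is injective there. Its imaginary part lies in $(-\pi/2,\pi/2)$, so $F_\eps$ is injective on $\Hset$.
\end{proof}

The next lemma measures the room between the boundaries of $S_0$ and $S_\eps$.

\begin{lemma}\label{lem.margin}
There is $\delta\in(0,1/2]$, independent of $\eps$, such that $F(s)\notin S_\eps$ whenever $s\ne0$ and
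\[
|\arg s|\le\frac\pi2+\delta\eps\min\{|s|^\alpha,|s|^{-\alpha}\}.
\]
Moreover, $S_\eps\subset S_{\eps'}$ for $\eps'\le\eps$.
\end{lemma}

\begin{proof}
Let $0<\arg s\le2\pi/3$ and solve
\[
p'(t)=\frac{\alpha\gamma\kappa\,p}{\beta p+a\kappa_t},\qquad p(0)=s^\alpha .
\]
Along the solution,
\[
(\Im p)'=\frac{\alpha\gamma\kappa\,a\kappa_t\,\Im p}{|\beta p+a\kappa_t|^2},\qquad
(\arg p)'=-\frac{\alpha\beta\gamma\kappa\,\Im p}{|\beta p+a\kappa_t|^2}.
\]
Thus $\Im p\ge\Im p(0)>0$, the argument of $p$ decreases, and $|p'|\le2\kappa$. The solution therefore exists on $[0,1]$. Differentiation shows that $(a/\alpha)\log p+\gamma\log(p+\kappa_t)$ is constant, so
\[
F(s)=F_\eps\bigl(p(\eps)^{1/\alpha}\bigr).
\]
It suffices to show that $\arg p(\eps)\le\alpha\pi/2$. This is clear if $\arg s\le\pi/2$. Otherwise $\Im p(0)\gtrsim|s|^\alpha$, and hence
\[
-(\arg p)'\gtrsim\frac{|s|^\alpha}{(1+|s|^\alpha)^2}\gtrsim\min\{|s|^\alpha,|s|^{-\alpha}\},
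\]
which gives the claim for small $\delta$.

The lower half-plane follows by conjugation, and $s\ge0$ by continuity, since $S_\eps$ is open. In particular $S_\eps\subset S_0$. Applying this inclusion with $(1-\eps')\omega$ in place of $\omega$ proves the last assertion.
\end{proof}

We also need the numerator of the diagonal Pad\'e approximant to the exponential,
\[
P(x)=\sum_{j=0}^m\frac{(2m-j)!\,m!}{(2m)!\,j!\,(m-j)!}\,x^j .
\]
Its zeros lie in the open left half-plane, and (see \cite[Sections IV.3--IV.4]{HW})
\begin{equation}\label{eq.Pade}
\log\frac{P(-x)}{P(x)}=-x+dx^{2m+1}+O(x^{2m+3}),\qquad d=\frac{(-1)^m(m!)^2}{(2m)!\,(2m+1)!}.
\end{equation}

\section{Stability and accuracy of convolution quadratures}\label{S:Quad}

Let $0<h\le1$ and $t_{n,i}=(n+\theta_i)h$ for $n\ge0$. An \emph{$m$-stage convolution quadrature} $Q$ is given by a sequence of complex $m\times m$ matrices $c_n=(c_n^{ij})$. It approximates $Jg(t_{n,i})$ by
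\[
(Qg)_{n,i}=\sum_{k=0}^n\sum_{j=1}^m c_{n-k}^{ij}\,g(t_{k,j}),
\]
and its \emph{symbol} is $W(\zeta)=\sum_{n\ge0}c_n\zeta^n$. No relation is assumed between the weights for different step sizes.

We call $Q$ \emph{$L$-regular} if, for all $n,i,j$,
\begin{equation}\label{eq.regular}
|c_n^{ij}|\le Lh^\beta(n+1)^{\beta-1},\qquad |c_n^{ij}-c_n^{1j}|\le Lh^\beta(n+1)^{\beta/2-1}.
\end{equation}
The first condition is the usual bound on fractional quadrature weights \cite{Lubich86b}. The second is void for $m=1$, and says that the stages of one step weigh the distant past almost equally. Piecewise polynomial product integration satisfies both, since $\mathcal K(t)\lesssim t^{\beta-1}$ and $|\mathcal K'(t)|\lesssim t^{\beta-2}$.

We call $Q$ \emph{stable on $S_\eps$} if, for every $\lambda\in S_\eps$ and every bounded sequence $(b_n)$ in $\Cset^m$, the discrete test equation
\[
Y_n=b_n+\lambda\sum_{k=0}^nc_{n-k}Y_k
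\]
has a unique solution, and this solution is bounded. If $Q$ is regular and stable, then $W$ is holomorphic in $\Dset$, and inputs supported at $n=0$ show that
\begin{equation}\label{eq.root}
\det\bigl(I-\lambda W(\zeta)\bigr)\ne0\qquad(\zeta\in\Dset,\ \lambda\in S_\eps).
\end{equation}
The lower bound uses only this consequence of stability.

Let $\mathcal B_r$ be the set of functions $g:\Rset\to\Cset$ that vanish for $t\le0$, have a locally Lipschitz derivative of order $r-1$, and satisfy $|g^{(r)}(t)|\le\eu^t$ almost everywhere. For $0<T\le\infty$ the \emph{error} of $Q$ is
\[
E_T(Q)=\sup_{g\in\mathcal B_r}\ \sup_{t_{n,i}\le T}\ \eu^{-t_{n,i}}\bigl|(Qg)_{n,i}-Jg(t_{n,i})\bigr| .
\]
For finite $T$ the exponential weights only affect constants. We shall compare $E_T(Q)$ with
\begin{equation}\label{eq.rate}
\mathcal R(h,\eps)=h^r+h^{2m}M^{2m-r-\beta},\qquad M=\bigl(1+\eps h^{-2m}\bigr)^{\frac1{2m+\alpha}} .
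\end{equation}

For $g\in\mathcal B_r$ we have $(Qg)_{n,i}-Jg(t_{n,i})=(\mathfrak m_i*g)(t_{n,i})$. Here $\mathfrak m_i$ is the measure on $[-h,\infty)$ consisting of point masses $c_k^{ij}$ at $(k+\theta_i-\theta_j)h$ and the density $-\mathcal K$ on $(0,\infty)$. If $Q$ is $L$-regular, then
\begin{equation}\label{eq.measure}
\int\eu^{-u}\,\du|\mathfrak m_i|(u)\lesssim1,
\end{equation}
and the Laplace transform of $\mathfrak m_i$ is
\begin{equation}\label{eq.G}
G_i(s)=\eu^{-\theta_ish}\Bigl[\bigl(W(\eu^{-sh})-K(s)I\bigr)v(sh)\Bigr]_i,\qquad v(x)=\bigl(\eu^{\theta_jx}\bigr)_{j=1}^m .
\end{equation}

From now on, $D$ and $D'$ denote the closed discs with centre $1$ and radii $1/2$ and $3/4$.

\begin{lemma}\label{lem.symbol}
Let $Q$ be $L$-regular, $h\le T/4$ and $4\le\mu\le1/h$. Then, uniformly in $\mu$,
\[
|G_i(s)|\lesssim\mu^rE_T(Q)+\eu^{-\mu T/16}\qquad(s\in\mu D).
\]
The last term is absent for $T=\infty$.
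\end{lemma}

\begin{proof}
For finite $T$ choose $t_*=t_{n,i}\in[T/2,T]$. For $T=\infty$ choose any $t_*=t_{n,i}\ge2$. Fix a smooth $\chi:\Rset\to[0,1]$ that vanishes for $t\le0$ and equals $1$ for $t\ge\min\{1,T/4\}$.

Put $g(t)=\chi(t)\eu^{s(t-t_*)}$ for $t\le t_*+h$, and continue $g$ by its Taylor polynomial of degree $r-1$. Since $\Re s\ge2$ and $|s|h\le3/2$, we have $|g^{(r)}(t)|\lesssim\mu^r\eu^{t-t_*}$. Hence
\[
\Bigl|\int\chi(t_*-u)\,\eu^{-su}\,\du\mathfrak m_i(u)\Bigr|=|(\mathfrak m_i*g)(t_*)|\lesssim\mu^rE_T(Q).
\]
The cut-off equals $1$ for $u\le t_*/2$, and $\Re s-1\ge\mu/4$. By \eqref{eq.measure}, the integral differs from $G_i(s)$ by $O(\eu^{-\mu t_*/8})$. For $T=\infty$, let $t_*\to\infty$.
\end{proof}

\section{Lower bound by a root counting method}\label{S:Lower}

The classical barriers concern a Taylor expansion of the symbol at $\zeta=1$. Our symbols need not have one, and the obstruction lies at the frequency $M$, which depends on $h$. We therefore count zeros inside $\Dset$. The argument is related to order stars \cite{WHN}, and it borrows from \cite{JN} the idea of comparing the given method with a second one. The following function plays the role of the second method.

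\begin{lemma}\label{lem.Theta}
For all small $\tau>0$ there is a holomorphic function $\Theta_\tau$ on $\Hset$ with $\sup_{\Hset}|\Theta_\tau|<1$ such that, uniformly on $D'$,
\[
\Theta_\tau(\sigma)=\eu^{-\tau\sigma}+\tau^{2m+1}\Bigl(d\,\frac{(\sigma^2-1)^{m+1}}{\sigma}+O(\tau)\Bigr).
\]
\end{lemma}

\begin{proof}
Since $d$ has the sign $(-1)^m$, there are real numbers $d_k$ with
\[
d\,\frac{(\sigma^2-1)^{m+1}}{\sigma}=d\sigma^{2m+1}+\sum_{k=0}^{m-1}d_k\sigma^{2k+1}-\frac{|d|}{\sigma}.
\]

To a real polynomial $p$ of degree at most $m$ with $p(0)=1$, associate the coefficients of $x,x^3,\dots,x^{2m-1}$ in the odd function $\log(p(-x)/p(x))$. This map between $m$-dimensional spaces has an invertible derivative at $P$. Indeed, if $\dot p$ lies in the kernel of the derivative, then $\dot p(-x)P(x)-\dot p(x)P(-x)$ is $O(x^{2m+1})$ and has degree at most $2m$, so it vanishes. As $P(x)$ and $P(-x)$ are coprime, $\dot p$ is a constant multiple of $P$, and $\dot p(0)=0$ gives $\dot p=0$.

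By the inverse function theorem and \eqref{eq.Pade}, there is a real polynomial $P_\tau=P+O(\tau^2)$ of degree $m$ with
\[
\log\frac{P_\tau(-x)}{P_\tau(x)}=-x+\sum_{k=0}^{m-1}d_k\tau^{2m-2k}x^{2k+1}+\bigl(d+O(\tau^2)\bigr)x^{2m+1}+O(x^{2m+3}).
\]
For small $\tau$ its zeros lie in the open left half-plane, so $|P_\tau(-x)|\le|P_\tau(x)|$ on $\Hset$. The function
\[
\Theta_\tau(\sigma)=(1-\tau^{2m+2})\,\frac{P_\tau(-\tau\sigma)}{P_\tau(\tau\sigma)}\,\exp\Bigl(-\frac{|d|\tau^{2m+1}}{\sigma}\Bigr)
\]
has both properties.
\end{proof}

\begin{proposition}\label{prop.count}
There are $c_*,\tau_*>0$, depending only on $m$, with the following property. Let $W$ be a holomorphic $m\times m$ matrix function on $\Dset$ satisfying \eqref{eq.root}, and let $\mu>0$ and $0<\tau\le\tau_*$. Suppose that $w$ is holomorphic near $D$, with values in $\Hset$, and that $K_\eps(\mu w(\sigma))$ is an eigenvalue of $W(\eu^{-\tau\sigma})$ for every $\sigma\in D$. Then
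\[
\max_{\sigma\in D}|w(\sigma)-\sigma|\ge c_*\tau^{2m}.
\]
\end{proposition}

\begin{proof}
Let $q(\zeta,\nu)=\det(\nu I-W(\zeta))$ and $\Omega=K_\eps(\Hset)$. By \eqref{eq.GK}, every $\nu_0\in\Cset\setminus\Omega$ is a limit of points $1/\lambda$ with $\lambda\in S_\eps\setminus\{0\}$. By \eqref{eq.root} and Hurwitz's theorem, $q(\cdot,\nu_0)$ either has no zero in $\Dset$ or vanishes identically. In the latter case we divide $q$ by $\nu-\nu_0$ and repeat the argument.

We arrive at a monic polynomial in $\nu$ of degree $m'\le m$, with holomorphic coefficients, whose roots are exactly the eigenvalues of $W(\zeta)$ in $\Omega$. By Lemma \ref{lem.F} these roots can be written uniquely as $K_\eps(\mu w_j(\zeta))$ with $w_j(\zeta)\in\Hset$. For $0\le t\le1$ put
\[
\Phi_t(\zeta)=\prod_{j=1}^{m'}\bigl(\zeta-t\,\Theta_\tau(w_j(\zeta))\bigr).
\]
This is a symmetric holomorphic function of the roots, and hence is holomorphic in $\Dset$. It has no zeros with $|\zeta|>\sup|\Theta_\tau|$. Since $\Phi_0=\zeta^{m'}$, the argument principle shows that $\Phi_1$ has exactly $m'$ zeros in $\Dset$, counted with multiplicity.

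Suppose that $|w(\sigma)-\sigma|<c_*\tau^{2m}$ on $D$. Then $|\eu^{-\tau w(\sigma)}-\eu^{-\tau\sigma}|\le c_*\tau^{2m+1}$, and Lemma \ref{lem.Theta} gives
\[
\frac{\Theta_\tau(w(\sigma))-\eu^{-\tau\sigma}}{\tau^{2m+1}}=d\,\frac{(\sigma^2-1)^{m+1}}{\sigma}+O(c_*+\tau).
\]
If $c_*$ and $\tau_*$ are small, the left-hand side has $m+1$ zeros inside $D$ by Rouch\'e's theorem. Now
\[
|\Phi_1(\eu^{-\tau\sigma})|\le2^{m}\,|\Theta_\tau(w(\sigma))-\eu^{-\tau\sigma}|,
\]
and $\sigma\mapsto\eu^{-\tau\sigma}$ is univalent on $D$. Thus $\Phi_1$ has at least $m+1$ zeros, a contradiction.
\end{proof}

We can now prove the first half of the main result.

\begin{theorem}\label{thm.lower}
Assume \eqref{eq.CM} and $r>2m$, and let $L>0$ and $0<T\le\infty$. There are $c,h_0>0$ such that the following holds for all $h\le h_0$, all $\eps\in[0,1]$, and every $L$-regular $m$-stage quadrature $Q$ that is stable on $S_\eps$.
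\begin{itemize}
\item[i.] If $T=\infty$, or if $\eps\ge h^{2m}|\log h|^{2m+\alpha}$, then $E_T(Q)\ge c\,\mathcal R(h,\eps)$.
\item[ii.] In the remaining case, $E_T(Q)\ge c\,h^{2m}|\log h|^{2m-r-\beta}$.
\end{itemize}
\end{theorem}

\begin{proof}
The regions are nested, so (ii) follows from (i) with $\eps=h^{2m}|\log h|^{2m+\alpha}$. We prove (i).

\smallskip
\noindent\textit{The term $h^r$.}
Take a smooth $1$-periodic function $\psi\ge0$, not identically zero, that vanishes near $0,\theta_1,\dots,\theta_m$ and has $|\psi^{(r)}|\le1$. The function equal to $h^r\psi(t/h)$ for $t>0$ and to zero otherwise is an element $g$ of $\mathcal B_r$ with $Qg=0$. Let $T_1=\min\{1,T\}$. At a mesh point $t\in[T_1/2,T_1]$ we have $Jg(t)\ge\mathcal K(1)\int_0^tg\gtrsim h^r$.

\smallskip
\noindent\textit{An inequality at each frequency.}
For $\mu\ge4$ put $\tau=h\mu$ and
\[
\eta=\mu^{r+\beta}E_T(Q)+\mu^\beta\eu^{-\mu T/16}+\eps\mu^{-\alpha}.
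\]
We claim that there are $c',\tau'>0$, independent of $\mu$, such that
\begin{equation}\label{eq.eta}
\eta\ge c'\tau^{2m}\qquad\text{whenever }\tau\le\tau' .
\end{equation}
We may assume that $\eta\le\tau^{2m}$. For $\sigma\in D$ let $X=W(\eu^{-\tau\sigma})/K(\mu\sigma)$, let $\ell^{\top}$ be the first row of $X$, and let $\one=(1,\dots,1)^{\top}$. Summing \eqref{eq.regular} against $\eu^{-n\tau/2}$ and using $|K(\mu\sigma)|\asymp\mu^{-\beta}$, we obtain
\[
\|X\|\lesssim1,\qquad X=\one\ell^{\top}+O(\tau^{\beta/2}).
\]
By \eqref{eq.G} and Lemma \ref{lem.symbol}, the vector $v=v(\tau\sigma)=\one+O(\tau)$ satisfies $Xv=v+O(\eta)$. Hence $\ell^{\top}\one=1+O(\tau)$ and, coefficient by coefficient,
\[
\det(\nu I-X)=\nu^{m-1}(\nu-1)+O(\tau^{\beta/2}).
\]
For small $\tau$, therefore, $X$ has exactly one eigenvalue $\nu(\sigma)$ with $|\nu-1|<1/2$. It is simple, and so it is holomorphic near $D$.

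The bounded matrix $I-X$ has a singular value $O(\eta)$, so $\det(I-X)=O(\eta)$. Its other $m-1$ eigenvalues have modulus at least $1/2$, and thus $\nu(\sigma)=1+O(\eta)$. Also $K(\mu\sigma)/K_\eps(\mu\sigma)=1+O(\eps\mu^{-\alpha})$. Consequently $W(\eu^{-\tau\sigma})$ has the holomorphic eigenvalue
\[
\nu(\sigma)K(\mu\sigma)=K_\eps(\mu\sigma)\bigl(1+O(\eta)\bigr).
\]
By Lemma \ref{lem.F}, the derivative of $\sigma\mapsto\log K_\eps(\mu\sigma)$ has modulus $\asymp1$ on $D'$. The inverse function theorem thus applies with uniform constants, and this eigenvalue equals $K_\eps(\mu w(\sigma))$ with $w$ holomorphic and $w(\sigma)=\sigma+O(\eta)$. Proposition \ref{prop.count} now gives \eqref{eq.eta}.

\smallskip
\noindent\textit{Choice of the frequency.}
Take $\mu=\Lambda M$ with a constant $\Lambda\ge4$. Then
\[
\frac{\eps\mu^{-\alpha}}{\tau^{2m}}=\frac{\eps h^{-2m}}{\mu^{2m+\alpha}}\le\Lambda^{-2m-\alpha}.
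\]
If $T$ is finite, our assumption gives $M\ge|\log h|$, and so
\[
\frac{\mu^\beta\eu^{-\mu T/16}}{\tau^{2m}}\le h^{\Lambda T/16-2m}.
\]
Fix $\Lambda$ so large that both ratios are at most $c'/4$ for small $h$. Since $\tau\le2\Lambda h^{\alpha/(2m+\alpha)}$, inequality \eqref{eq.eta} applies for small $h$. It yields $\mu^{r+\beta}E_T(Q)\ge\frac12c'(h\mu)^{2m}$, that is, $E_T(Q)\gtrsim h^{2m}M^{2m-r-\beta}$.
\end{proof}

\begin{remark}
The proof also applies to the Caputo derivative, for which $F_\eps(s)=s^\beta$ for all $\eps$. The term $\eps\mu^{-\alpha}$ is then absent, and stability on Matignon's sector forces $E_\infty(Q)\gtrsim h^{2m}$ for regular quadratures. The gain in order obtained below is therefore not available in the Caputo case.
\end{remark}

\section{Quadratures attaining the lower bound}\label{S:Upper}

We start from the diagonal Pad\'e approximant, as in the Runge--Kutta convolution quadratures \cite{LO} of Gauss type \cite{BF}. We cancel its error at frequencies below a threshold $\mu\asymp M$, and switch the correction off above that threshold. Trading a small loss of stability for higher order is an old idea \cite{GS,JN}. Here the correction is fitted to the margin of Lemma \ref{lem.margin}.

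\subsection{Construction of the symbol}

Let $N=2m+r$. Define the polynomial $\rho$ of degree less than $N$ and the rational function $\phi$ by
\begin{equation}\label{eq.rho}
\log\frac{P(x)}{P(-x)}=x\bigl(1+\rho(x)\bigr)+O(x^{N+1}),\qquad
\phi(x)=\Bigl(1-\frac{x^r}{(1+x)^r}\Bigr)^{N}.
\end{equation}
By \eqref{eq.Pade}, $\rho$ is divisible by $x^{2m}$. On $\Sigma$ we have
\begin{equation}\label{eq.filter}
\begin{gathered}
|\rho(x)|\lesssim|x|^{2m}(1+|x|)^{r-1},\\
|\phi(x)|\lesssim(1+|x|)^{-N},\qquad|\phi(x)-1|\lesssim\min\{1,|x|\}^r .
\end{gathered}
\end{equation}

Let $\mu_*=\delta_1(\eps h^{-2m})^{1/(2m+\alpha)}$, with a constant $\delta_1\in(0,1]$ to be chosen. Put $\mu=\max\{1,\mu_*\}$, so that $h\mu\le1$, and define
\[
u(z)=\begin{cases}\rho(hz)\,\phi(z/\mu),&\mu_*\ge1,\\0,&\mu_*<1,\end{cases}
\qquad \varphi(z)=z\bigl(1+u(z)\bigr).
\]
If $\mu_*\ge1$, then \eqref{eq.filter} gives, for $z\in\Sigma$ and with $C_0$ independent of $\delta_1$,
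\[
|u(z)|\le C_0(h\mu)^{2m}\min\Bigl\{\frac{|z|}\mu,\frac\mu{|z|}\Bigr\}
\le C_0h^{2m}\mu^{2m+\alpha}\min\{|z|^\alpha,|z|^{-\alpha}\}.
\]
Fix $\delta_1$ with $C_0\delta_1^{2m+\alpha}\le\delta/4$. In both cases we then have $\mu\asymp M$ and
\[
|u(z)|\le\tfrac14\delta\eps\min\{|z|^\alpha,|z|^{-\alpha}\}\le\tfrac18\qquad(z\in\Sigma).
\]
Since $|\arg(1+u)|\le2|u|$ and $\frac12\le|1+u|\le2$, Lemma \ref{lem.margin} applies to $s=\varphi(z)$ for $z\in\Hset$. Hence
\begin{equation}\label{eq.range}
F(\varphi(z))\notin S_\eps\qquad(z\in\Hset).
\end{equation}
Cauchy's estimate gives $|\varphi'|\lesssim1$ on $\Hset$. By Lemma \ref{lem.F}, the function $K_*=K\circ\varphi$ satisfies
\begin{equation}\label{eq.Kstar}
|K_*(z)|+|zK_*'(z)|\lesssim|z|^{-\beta}\qquad(z\in\Hset).
\end{equation}

We next build the matrix at which $K_*$ is evaluated. With $x=(1-y)/(1+y)$, the function $B(y)=P(-x)/P(x)$ is a Blaschke product of degree $m$, with $B(1)=1$ and $B(-1)=(-1)^m$. The solutions $y_1(\zeta),\dots,y_m(\zeta)$ of $B(y)=\zeta$ lie in $\Dset$ for $\zeta\in\Dset$. They are distinct for $|\zeta|=1$, because $B'$ has no zeros on the unit circle. They are the roots of the monic polynomial in $y$
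\[
\frac{(1+y)^m\bigl(P(-x)-\zeta P(x)\bigr)}{P(1)-\zeta P(-1)},
\]
whose denominator does not vanish for $|\zeta|\le1$. Let $Z_0(\zeta)$ be its companion matrix, with the eigenvectors $(1,y_j,\dots,y_j^{m-1})^{\top}$.

Near $\zeta=1$, let $y_1$ be the root with $y_1(1)=1$. For $i\ge2$ let $V_i$ be the Taylor polynomial of degree $N-1$ at $\zeta=1$ of $\zeta^{\theta_1-\theta_i}-y_1(\zeta)^{i-1}$. With the coordinate vectors $e_i$, put
\[
V=I+\sum_{i=2}^mV_i\,e_ie_1^{\top},\qquad Z=VZ_0V^{-1}.
\]
The matrix $Z$ is holomorphic near $\overline{\Dset}$ and independent of $h$ and $\eps$. By the choice of $V$, an eigenvector of $Z(\eu^{-x})$ for the eigenvalue $y_1$ is
\begin{equation}\label{eq.eigvec}
v(x)+O(x^N)\qquad(x\to0).
\end{equation}

Our quadrature $Q_{h,\eps}$ is defined by the symbol
\begin{equation}\label{eq.W}
W(\zeta)=K_*\Bigl(\frac{\Delta(\zeta)}h\Bigr),\qquad\Delta=(I-Z)(I+Z)^{-1}.
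\end{equation}
For $\zeta\in\Dset$, the eigenvalues $z_j=h^{-1}(1-y_j)/(1+y_j)$ of $\Delta/h$ lie in $\Hset$. So $W$ is holomorphic in $\Dset$, and its Taylor coefficients are real by symmetry. For $m=1$ we have $\Delta=2(1-\zeta)/(1+\zeta)$, and $Q_{h,0}$ has the convolution weights used in \cite{GK}.

\subsection{Regularity and stability}

\begin{lemma}\label{lem.stable}
The quadrature $Q_{h,\eps}$ is $L$-regular with $L$ independent of $h$ and $\eps$, and it is stable on $S_\eps$.
\end{lemma}

\begin{proof}
On a fixed annulus $0<R_0\le|\zeta|\le1$ the $y_j$ are distinct. There the $y_j$ and the spectral projections $\Pi_j$ of $Z$ are locally holomorphic, and are bounded together with their derivatives. For $R_0\le|\zeta|<1$ we have
\[
W=\sum_{j=1}^mK_*(z_j)\Pi_j,\qquad\Bigl|\frac{1}{z_j}\frac{\du z_j}{\du\zeta}\Bigr|\lesssim\frac1{|1-y_j^2|}.
\]
Put $\zeta_*=(-1)^m$. Since $B$ is Lipschitz continuous on $\overline{\Dset}$,
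\begin{equation}\label{eq.Lip}
|1-\zeta|\lesssim|1-y_j|,\qquad|\zeta_*-\zeta|\lesssim|1+y_j| .
\end{equation}

\noindent\textit{Regularity.}
From \eqref{eq.Kstar} we get
\begin{equation}\label{eq.Kj}
\begin{aligned}
|K_*(z_j)|&\lesssim h^\beta|1-y_j|^{-\beta},\\
\Bigl|\frac{\du}{\du\zeta}K_*(z_j)\Bigr|&\lesssim h^\beta\bigl(|1-y_j|^{-\beta-1}+|1+y_j|^{\beta-1}\bigr).
\end{aligned}
\end{equation}
Let $H=I-\one e_1^{\top}$, which subtracts the first row from every row. Then $\|H\Pi_j\|\lesssim|1-y_j|$. This needs proof only for $y_j$ near $1$. In that case $\zeta$ is near $1$ and $j=1$, and the bound follows from \eqref{eq.Lip} because $H\Pi_1(1)=0$ by \eqref{eq.eigvec}. Therefore
\begin{align*}
\|W'(\zeta)\|&\lesssim h^\beta\bigl(|1-\zeta|^{-\beta-1}+|\zeta_*-\zeta|^{\beta-1}\bigr),\\
\|HW'(\zeta)\|&\lesssim h^\beta\bigl(|1-\zeta|^{-\beta}+|\zeta_*-\zeta|^{\beta-1}\bigr).
\end{align*}
For $n\ge1$, Cauchy's formula on the circle $|\zeta|=\max\{R_0,1-1/n\}$ gives
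\[
n\|c_n\|\lesssim h^\beta n^\beta,\qquad n\|Hc_n\|\lesssim h^\beta\log(n+1).
\]
Also $\|c_0\|\le\max_{|\zeta|=R_0}\|W\|\lesssim h^\beta$. This proves \eqref{eq.regular}.

\smallskip
\noindent\textit{Stability.}
Fix $\lambda\in S_\eps$. In this step the constants $C$ may depend on $\lambda$, $h$ and $\eps$. Since $S_\eps$ is open, \eqref{eq.range} implies $1+|F(\varphi)|\le C|F(\varphi)-\lambda|$ on $\Hset$. Thus
\[
\psi=\frac1{1-\lambda K_*}=\frac{F(\varphi)}{F(\varphi)-\lambda}
\]
is bounded and holomorphic on $\Hset$, and $(I-\lambda W)^{-1}=\psi(\Delta/h)$ in $\Dset$.

Let $b=a$ if $a>0$, and $b=\min\{\alpha,\beta\}$ if $a=0$. Differentiating $\psi$ and using \eqref{eq.logder}, we find $|z\psi'(z)|\le C\min\{|z|,|z|^{-1}\}^b$. Hence $|\frac{\du}{\du\zeta}\psi(z_j)|\le C|1-y_j^2|^{b-1}$. By \eqref{eq.Lip}, on the annulus,
\[
\Bigl\|\frac{\du}{\du\zeta}(I-\lambda W)^{-1}\Bigr\|\le C\bigl(|1-\zeta|^{b-1}+|\zeta_*-\zeta|^{b-1}\bigr).
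\]
This derivative therefore belongs to the Hardy space $H^1$. Hardy's inequality \cite{Duren} states that $\sum|f_n|/(n+1)\le\pi\|f\|_{H^1}$ for $f=\sum f_n\zeta^n$. It shows that $(I-\lambda W)^{-1}$ has absolutely summable Taylor coefficients, which proves stability.
\end{proof}

\subsection{Accuracy}

\begin{theorem}\label{thm.upper}
Assume \eqref{eq.CM} and $r>2m$. There are $L,C,h_0>0$ such that, for all $h\le h_0$ and $\eps\in[0,1]$, the $m$-stage quadrature $Q_{h,\eps}$ is $L$-regular, is stable on $S_\eps$, and satisfies
\[
E_\infty(Q_{h,\eps})\le C\,\mathcal R(h,\eps).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem.stable}, only the error bound remains.

\smallskip
\noindent\textit{Error of the symbol.}
Let $\zeta=\eu^{-sh}$ with $|sh|\le2\delta_2$, where $\delta_2$ is a sufficiently small constant, and put
\[
U(s)=|sh|^{2m}\min\{1,|s|/\mu\}^r .
\]
Since $h\mu\le1$, we have $|sh|^N\le U(s)$. The equation $B(y_1)=\zeta$ reads $sh=\log(P(hz_1)/P(-hz_1))$. So $z_1=s(1+O(|sh|^{2m}))$, and \eqref{eq.rho} gives
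\[
\varphi(z_1)-s=z_1\bigl(u(z_1)-\rho(hz_1)\bigr)+O\bigl(|s|\,|sh|^N\bigr).
\]
Let $|s|\ge1/2$ and $|\arg s|\le7\pi/12$. By \eqref{eq.filter}, the right-hand side is $O(|s|U(s))$. This holds also when $u=0$, because then $\mu=1$. For small $\delta_2$ the segment from $s$ to $\varphi(z_1)$ lies in $\Sigma$, and Lemma \ref{lem.F} gives
\[
|K(\varphi(z_1))-K(s)|\lesssim|s|^{-\beta}U(s).
\]
By Cauchy's estimate on discs of radius $|s|/8$, the derivative of this difference is $O(|s|^{-\beta-1}U(s))$ for $\Re s=1$ and $|sh|\le\delta_2$.

For such $s$, and with $v=v(sh)$, write
\[
\bigl(W-K(s)I\bigr)v=\bigl(K_*(z_1)-K(s)\bigr)v+\sum_{j=2}^m\bigl(K_*(z_j)-K_*(z_1)\bigr)\Pi_jv .
\]
By \eqref{eq.eigvec}, each $\Pi_jv$ with $j\ge2$ is a holomorphic function of $sh$ with a zero of order at least $N$ at the origin. By \eqref{eq.Lip} and \eqref{eq.Kj}, each $K_*(z_j)$ is $O(|s|^{-\beta})$, and its derivative with respect to $s$ is $O(|s|^{-\beta-1})$. Hence
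\begin{equation}\label{eq.Gbound}
|G_i(s)|+|sG_i'(s)|\lesssim|s|^{-\beta}U(s)\qquad(\Re s=1,\ |sh|\le\delta_2).
\end{equation}

\noindent\textit{Error in the time domain.}
For $g\in\mathcal B_r$ we have
\[
\eu^{-t}(\mathfrak m_i*g)=\mathcal P*(\eu^{-t}g^{(r)}),\qquad\mathcal P=\eu^{-t}\Bigl(\mathfrak m_i*\frac{t_+^{r-1}}{(r-1)!}\Bigr),
\]
so it suffices to bound $\|\mathcal P\|_{L^1}$. The Fourier transform of $\mathcal P$ is $\widehat{\mathcal P}(\xi)=G_i(s)s^{-r}$ with $s=1+\iu\xi$. We use the Carlson--Beurling inequality \cite{BTW}
\[
\|f\|_{L^1}^2\lesssim\|\widehat f\,\|_{L^2}\,\|\widehat f\,'\|_{L^2}.
\]

Let $h\le\delta_2/2$, and let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[-\delta_2/2,\delta_2/2]$. Split $\mathcal P=\mathcal P_1+\mathcal P_2$ with $\widehat{\mathcal P}_1=\chi(h\xi)\widehat{\mathcal P}$, and put $\mathcal R_1=h^{2m}\mu^{2m-r-\beta}$. Since $2m-\beta\ge1$ and $r+\beta-2m\ge1$, estimate \eqref{eq.Gbound} gives
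\[
|\widehat{\mathcal P}_1|+|s|\,|\widehat{\mathcal P}_1'|\lesssim\mathcal R_1\min\{|s|/\mu,\ \mu/|s|\}.
\]
The $L^2$ norms of $\widehat{\mathcal P}_1$ and $\widehat{\mathcal P}_1'$ are thus $O(\mathcal R_1\mu^{1/2})$ and $O(\mathcal R_1\mu^{-1/2})$, and so $\|\mathcal P_1\|_{L^1}\lesssim\mathcal R_1$.

The function $(1-\chi(h\xi))s^{-r}$ and its derivative have $L^2$ norms $O(h^{r-1/2})$ and $O(h^{r+1/2})$. Its inverse transform therefore has $L^1$ norm $O(h^r)$. Convolving that inverse transform with $\eu^{-t}\mathfrak m_i$ gives $\mathcal P_2$, so $\|\mathcal P_2\|_{L^1}\lesssim h^r$ by \eqref{eq.measure}. As $\mu\asymp M$, the proof is complete.
\end{proof}

Inserting a power of $h$ for $\eps$ in the two theorems gives the optimal orders.

\begin{corollary}\label{cor.order}
Assume \eqref{eq.CM} and $r>2m$. Let $L$ be fixed and sufficiently large, let $0<T\le\infty$, and let $\eps\asymp h^\vartheta$ with $0\le\vartheta<2m$. As $h\to0$, the infimum of $E_T(Q)$ over all $L$-regular $m$-stage quadratures that are stable on $S_\eps$ is $\asymp h^p$, where
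\[
p=\min\Bigl\{r,\ 2m+\frac{(2m-\vartheta)(r+\beta-2m)}{2m+\alpha}\Bigr\}.
\]
In particular, $p=\min\{r,\,2m(r+\alpha+\beta)/(2m+\alpha)\}$ for fixed $\eps\in(0,1]$, with constants that then depend on $\eps$. If instead $\eps=O(h^{2m})$, the infimum of $E_\infty(Q)$ is $\asymp h^{2m}$.
\end{corollary}

\begin{remark}
No fixed multistep method achieves this gain. Consider a scalar symbol $K(\Delta(\zeta)/h)$ with $\Delta$ independent of $h$, and suppose that $\pi/2<|\arg\Delta(\zeta_0)|<\pi$ for some $\zeta_0\in\Dset$. For small $h$, the number $\lambda=F(\Delta(\zeta_0)/h)$ lies in $S_1$ and violates \eqref{eq.root}. Hence stability on $S_1$ for all small $h$ already forces the generating method to be A-stable, and its order is at most two \cite{Dahlquist}.
\end{remark}

\section{Application to linear and nonlinear equations}\label{S:Solution}

\subsection{Solutions with singular terms}

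Solutions of \eqref{eq.FDE} usually contain fractional powers of $t$. As in \cite{Lubich86b,GK}, we handle these with starting weights. Given a set $\mathcal A\subset[0,r)$ with $q$ elements, put
\[
(\widetilde Qg)_{n,i}=(Q_{h,\eps}g)_{n,i}+\sum_{l=1}^qw_{n,i,l}\,g(t_{l,1}),
\]
and choose the $w_{n,i,l}$ so that $\widetilde Q$ is exact for $t^\nu$, $\nu\in\mathcal A$. This is possible because the generalized Vandermonde matrix $((l+\theta_1)^\nu)$ is invertible.

\begin{proposition}\label{prop.nonlinear}
Let $T<\infty$, and let $f$ be continuous and uniformly Lipschitz in $y$. Suppose that the solution of \eqref{eq.FDE} satisfies
\[
f(t,y(t))=\sum_{\nu\in\mathcal A}g_\nu t^\nu+g(t)\qquad(0\le t\le T+1),
\]
where each component of $g$ is a multiple of an element of $\mathcal B_r$. Suppose also that starting values $Y_{n,i}=y(t_{n,i})+O(h^r)$ are given for $n\le q$. Then, for small $h$, the equations $Y_{n,i}=y_0+(\widetilde Qf(\cdot,Y))_{n,i}$ for $n>q$ have a unique solution, and
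\[
\max_{nh\le T}\max_i|Y_{n,i}-y(t_{n,i})|\le C\,\mathcal R(h,\eps),
\]
with $C$ independent of $h$ and $\eps$.
\end{proposition}

\begin{proof}
Write $\mathcal R=\mathcal R(h,\eps)$. Constants may now depend on the problem. Let $\chi$ be smooth, zero for $t\le1$ and one for $t\ge2$. For $\nu\in\mathcal A$, the $r$-th derivative of $\chi(t/h)t^\nu$ is $O(h^{\nu-r})$, while $(1-\chi(t/h))t^\nu=O(h^\nu)$. Apply Theorem \ref{thm.upper} to the first function. For the second, use that $J$ and $Q_{h,\eps}$ are uniformly bounded in the maximum norm on bounded intervals. Since $h^r\le\mathcal R$, the error of $Q_{h,\eps}$ on $t^\nu$ is $O(h^{\nu-r}\mathcal R)$. Hence $w_{n,i,l}=O(h^{-r}\mathcal R)$.

As $g(t_{l,1})=O(h^r)$, the error of $\widetilde Q$ on $f(t,y(t))$ is $O(\mathcal R)$. The errors in the starting values also contribute $O(\mathcal R)$. Each step is uniquely solvable by contraction, because $\|c_0\|\lesssim h^\beta$. The errors $d_n=\max_i|Y_{n,i}-y(t_{n,i})|$ therefore satisfy
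\[
d_n\le C\mathcal R+Ch^\beta\sum_{k=0}^n(n-k+1)^{\beta-1}d_k .
\]
For $\sigma>0$ we have $h^\beta\sum_{k\ge0}(k+1)^{\beta-1}\eu^{-\sigma kh}\le h^\beta+\Gamma(\beta)\sigma^{-\beta}$. For fixed large $\sigma$ and small $h$, this gives $\max_{nh\le T}\eu^{-\sigma nh}d_n\le2C\mathcal R$.
\end{proof}

For $f(t,y)=Ay$, the solution is $\sum_{j\ge0}A^jt^{j\beta}E^{j\gamma}_{\alpha,j\beta+1}(\omega t^\alpha)y_0$ \cite[Section 5.1]{GK}, an entire function of $t^\alpha$ and $t^\beta$. The expansion required in Proposition \ref{prop.nonlinear} then holds with $\mathcal A$ the set of numbers $j\beta+k\alpha<r$, for integers $j,k\ge0$. The same series supplies the starting values.

\subsection{A one-stage example}

Take $m=1$ and the parameters $\alpha=0.8$, $\beta=0.9$, $\gamma=0.8$, $\omega=-1$ of the linear experiments in \cite{GK}. For $r=4$ and $\mu=\delta_1(\eps/h^2)^{5/14}\ge1$, the symbol \eqref{eq.W} is
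\[
W(\zeta)=K\biggl(z+\Bigl(\frac{h^2z^3}{12}+\frac{h^4z^5}{80}\Bigr)\Bigl(1-\frac{z^4}{(z+\mu)^4}\Bigr)^6\biggr),\qquad z=\frac2h\,\frac{1-\zeta}{1+\zeta}.
\]
It has order four on $\mathcal B_4$ whenever $\eps\gtrsim h^{2/29}$. By Theorem \ref{thm.lower}, a family of $L$-regular one-stage quadratures that are stable on $S_\eps$ can have order four on $\mathcal B_4$ only under this condition. For $r=6$, Corollary \ref{cor.order} gives the optimal orders $11/2$ for fixed $\eps>0$, $15/4$ for $\eps=h$, and $2$ for $\eps\le h^2$ (the last for $E_\infty$).

\section{Concluding remarks}

For regular $m$-stage convolution quadratures of the completely monotonic Prabhakar kernel, we have determined the least weighted error compatible with stability on each of the regions $S_\eps$, which lead from the region of Garrappa and Kaslik to Matignon's sector. Stability on the whole region limits the order to $2m$, however the weights depend on the step size. This limit persists exactly as long as $\eps=O(h^{2m})$. For larger $\eps$, the attainable order depends on $\alpha$, which governs how fast the boundary of the region approaches the direction of Matignon's rays.

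The bounds are asymptotic, and we have neither optimized their constants nor tested the quadratures numerically. On bounded intervals a logarithmic gap remains when $\eps<h^{2m}|\log h|^{2m+\alpha}$. We also do not know whether the second condition in \eqref{eq.regular} can be dropped for $m\ge2$.

\end{document}
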